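# OPTIMAL RESULT CACHING FOR ACYCLIC NETWORKS OF STOCHASTIC SIMULATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Result caching lowers the cost of simulating a composite model by re-using the outputs of its components. Haas (2014) found the asymptotic efficiency of one caching rule for two models in series. We treat arbitrary acyclic networks and arbitrary sequential procedures, assuming that intermediate outputs can be read and that only model executions are charged. We identify a closed-form cost–variance product $g^*$ that unbiased caching schemes approach whenever the output variance and mean costs are finite. Under slightly higher moments, a single procedure attains $g^*$ without smoothness assumptions or knowledge of the component distributions. If the intermediate models have atomless outputs, then no unbiased procedure improves on $g^*$, and no procedure improves on it uniformly over a neighborhood defined by finitely many simulation experiments. Atomlessness is not needed for the final output of models in series. Already for two models, the gain over the earlier rule can be arbitrarily large.

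## 1 INTRODUCTION

A composite simulation model consists of component models that pass datasets to one another. The usual goal is to estimate the mean $\theta=E[Y]$ of a performance measure under a computing budget $c$. Components can differ greatly in cost and in their influence on $Y$, so it may pay to store the outputs of some and use them repeatedly.

Haas (2014) analyzed this idea, called *result caching*, for two models $M_1$ and $M_2$ in series. His rule makes $n$ runs of $M_2$ by cycling through $\lceil\alpha n\rceil$ outputs of $M_1$, where $\alpha\in(0,1]$. His Theorem 1 gives a strong law and a central limit theorem (CLT) for the resulting average, with asymptotic variance $g(\alpha)/c$, where

$$g(\alpha)=(\alpha c_1+c_2)\big(V_1+[2r_\alpha-\alpha r_\alpha(r_\alpha+1)]V_2\big),\qquad r_\alpha=\lfloor1/\alpha\rfloor .$$

Here $c_i$ is the mean cost of a run of $M_i$, $V_1=\mathrm{Var}[Y]$, and $V_2$ is the covariance of two outputs of $M_2$ that share an input. He lists acyclic networks and self-tuning procedures as open directions. His theorem also leaves open how much can be gained outside this one-parameter family.

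**Example 1** Suppose that $M_2$ is slow and deterministic. Repeating its input is then useless, and $\min_\alpha g(\alpha)=(c_1+c_2)V_1$. Let $X_1$ be the output of $M_1$, and let $f$ approximate the map computed by $M_2$. In the identity $\theta=E[f(X_1)]+E[Y-f(X_1)]$, the first term needs no runs of $M_2$, and the second has small variance and needs few. As $f$ improves, the cost–variance product falls to $c_1V_1$.

In this paper we find the optimal cost–variance product $g^*$ for a general acyclic network. Theorem 1 gives a strong law and CLT with variance arbitrarily close to $g^*$, under the moment conditions of Haas (2014). Theorem 2 gives matching lower bounds, under either an atomlessness condition or a structural condition that covers his setting. Theorem 3 attains $g^*$ exactly and without prior knowledge, under slightly stronger moment conditions. Throughout, we charge only for running components. Arithmetic on stored outputs is free.

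Several ingredients are classical. Sampling in proportion to a standard deviation goes back to Neyman (1934); see Rath et al. (2022) for splitting and Chae et al. (2026) for a stagewise version. Our schemes combine this rule with martingale control variates (Henderson and Glynn 2002). The means of the controls are estimated separately, as in multilevel simulation (Giles 2008), by averages over all combinations of independent samples (Hoeffding 1948, Kuntz et al. 2022).

The closest optimality results that we know are two. Webber et al. (2020) show that the best asymptotic variance of weighted-ensemble splitting for a Markov chain is a squared mean conditional standard deviation. Armstrong (2022) proves efficiency bounds for adaptive experiments with a covariate stage and an outcome stage. We use his device of a perturbation whose information is matched to the sampling cost.

General networks bring a new feature. Semiparametric theory for Bayesian networks works with each variable and its *parents* (Guo et al. 2022), whereas $g^*$ involves all of its *ancestors*. The parent-based constant can be strictly smaller, and under our atomlessness condition no unbiased procedure then attains it. The proof uses random fine-scale alternatives, in the spirit of Ritov and Bickel (1990) and Robins and Ritov (1997), to let each output carry a concealed record of its history.

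## 2 RESULT CACHING FOR A NETWORK OF MODELS

Let $M_1,\dots,M_d$ be the vertices of a directed acyclic graph, numbered so that edges point forward. Write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{an}(v)$ for its ancestors, excluding $v$ itself. Model $M_v$ has outputs in a standard Borel space $\mathsf E_v$. A run of $M_v$ on an input $z\in\prod_{u\in\mathrm{pa}(v)}\mathsf E_u$ yields an output $x$ and a cost $\tau\ge0$. The pair has law $P_v(dx,d\tau\mid z)$, regardless of earlier runs. We call the family of kernels $P=(P_1,\dots,P_d)$ the composite model.

A *plain replication* runs each component once, in order, and produces outputs $X_v$ and costs $T_v$. The performance measure is $Y=y(X_1,\dots,X_d)$ for a known real measurable function $y$, and $\theta=\theta(P)=E[Y]$. Our basic assumption is

$$E[Y^2]<\infty\qquad\text{and}\qquad 0<C:=\sum_vE[T_v]<\infty .\tag{1}$$

A *procedure* repeatedly selects a component and an input, runs the component, and observes the output and cost. It eventually stops and returns a real number. Its choices may be randomized and may depend measurably on everything observed, and its inputs may be cached or invented. We require only that the number of runs have a deterministic bound, which may depend on the budget. We denote the total cost by $T$.

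Split the outputs that precede $X_v$ into

$$A_v=(X_u:u\in\mathrm{an}(v))\qquad\text{and}\qquad B_v=(X_u:u<v,\ u\notin\mathrm{an}(v)).$$

Given $A_v$, the variables $B_v$ and $X_v$ are independent. Once $A_v$ is cached, each can therefore be regenerated without the other.

A *crossed caching scheme* $S$ consists of a positive integer $\ell$ and, for each $v$, two bounded measurable functions: a positive-integer-valued $K_v(A_v)$ and a real-valued $f_v(A_v,B_v,X_v)$. One *batch* of $S$ comprises the following $d+1$ independent experiments.

1. Make a plain replication and set $W_0=Y-\sum_vf_v(A_v,B_v,X_v)$.
2. For each $v$, run the ancestors of $v$ once and cache the result $A$. From this cache, generate $\ell$ independent copies $B^1,\dots,B^\ell$ of $B_v$ and $K=K_v(A)$ independent copies $X^1,\dots,X^K$ of $X_v$. Set
$$W_v=\frac1{\ell K}\sum_{i=1}^{\ell}\sum_{j=1}^Kf_v(A,B^i,X^j).$$

The batch returns $Z=W_0+W_1+\dots+W_d$. Given $A$, each pair $(B^i,X^j)$ has the conditional law of $(B_v,X_v)$ given $A_v=A$. Hence $E[W_v]=E[f_v(A_v,B_v,X_v)]$, and $E[Z]=\theta$ for every scheme and every composite model with $E|Y|<\infty$.

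## 3 THE OPTIMAL STATISTICAL EFFICIENCY

Following Hammersley and Handscomb (1964) and Glynn and Whitt (1992), we measure a scheme by $w(S)=E[T]\,\mathrm{Var}[Z]$, where $T$ is the cost of one batch. Its efficiency is $1/w(S)$. Let $U_S(c)$ be the average of $Z$ over the independent batches completed within budget $c$, or zero if there are none. Define

$$\varphi_v=E[Y\mid A_v,X_v]-E[Y\mid A_v],\qquad\sigma_v^2=E[\varphi_v^2\mid A_v],\qquad\kappa_v=E[T_v\mid A_v],$$

and

$$\beta=\sum_{v=1}^dE\big[\sigma_v\sqrt{\kappa_v}\,\big],\qquad g^*=\beta^2 .\tag{2}$$

Under (1), $\beta$ is finite by the Cauchy–Schwarz inequality. The following theorem is proved in Appendix A.

**Theorem 1** *There is a countable family $\mathscr S$ of crossed caching schemes, depending only on the graph and the output spaces, such that for every $P$ satisfying (1),*

$$\inf_{S\in\mathscr S}w(S)=\inf_{\text{all }S}w(S)=g^* .$$

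*Moreover, for each scheme $S$, as $c\to\infty$ we have $U_S(c)\to\theta$ almost surely and*

$$c^{1/2}[U_S(c)-\theta]\Rightarrow\sqrt{w(S)}\,N(0,1).$$

We next compare crossed caching with all other procedures. Call a component a *relay* if it has both a parent and a child. We need one of two conditions.

- **(R1)** For every relay $v$ and every input $z$, the output distribution under $P_v(\cdot\mid z)$ has no atoms.
- **(R2)** For every $v$, the variable $\varphi_v$ is almost surely a function of $X_{\mathrm{pa}(v)}$ and $X_v$.

Condition (R1) holds if each relay's output has a coordinate that is continuously distributed for every input. Condition (R2) holds if each component has at most one child and $y$ depends only on the childless components, because $E[Y\mid A_v,X_v]$ is then a function of $X_v$. This covers the final output of models in series.

Call a procedure with output $U$ *locally unbiased* at $P$ if, for some $\eta>0$, we have $E_Q[U]=\theta(Q)$ whenever all the kernels $Q_v(\cdot\mid z)$ have densities in $[1-\eta,1+\eta]$ with respect to $P_v(\cdot\mid z)$.

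To cover biased procedures we use a local minimax criterion. Fix $\delta>0$ and finitely many procedures whose outputs $H_i$ are integrable under $P$. The corresponding *neighborhood* $\mathcal N$ of $P$ consists of all models $Q$ under which $Y$ and the $H_i$ are integrable and

$$|E_Q[H_i]-E_P[H_i]|<\delta\qquad\text{for all }i.$$

Thus $\mathcal N$ describes prior knowledge of finitely many simulation statistics. Let $e(\mathcal N,c)$ be the infimum of $\sup_{Q\in\mathcal N}E_Q[(U-\theta(Q))^2]$ over all procedures with $\sup_{Q\in\mathcal N}E_Q[T]\le c$.

**Theorem 2** *Suppose that $P$ satisfies (1) and either (R1) or (R2).*

*(i) Every procedure that is locally unbiased at $P$ and has finite variance and mean cost satisfies $E_P[T]\,\mathrm{Var}_P[U]\ge g^*$.*

*(ii) With the infima taken over all neighborhoods of $P$,*

$$\inf_{\mathcal N}\liminf_{c\to\infty}c\,e(\mathcal N,c)=\inf_{\mathcal N}\limsup_{c\to\infty}c\,e(\mathcal N,c)=g^* .$$

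The proof is in Appendix B. Part (i) holds at every finite budget.

Consider now two models in series with $Y=X_2$. Here $\sigma_1^2=V_2$ and $\sigma_2^2=\mathrm{Var}[Y\mid X_1]$, so that $E[\sigma_2^2]=V_1-V_2$. The identity

$$\alpha\big[2r_\alpha-\alpha r_\alpha(r_\alpha+1)\big]-(1-\alpha)=(1-\alpha r_\alpha)\big(\alpha(r_\alpha+1)-1\big)\ge0$$

gives $g(\alpha)\ge(\alpha c_1+c_2)(V_2/\alpha+V_1-V_2)$. Two applications of the Cauchy–Schwarz inequality then yield, for every $\alpha$,

$$g^*=\Big(\sqrt{c_1V_2}+E[\sigma_2\sqrt{\kappa_2}]\Big)^2\le\Big(\sqrt{c_1V_2}+\sqrt{c_2(V_1-V_2)}\Big)^2\le g(\alpha).$$

Each inequality can hide an arbitrarily large factor. For the second, Example 1 gives the factor $1+c_2/c_1$. For the first, take unit costs, $X_1$ uniform on $(0,1)$, and $Y$ equal to an independent fair sign times $I(X_1\le\varepsilon)$. Then $g(\alpha)=(1+\alpha)\varepsilon$, whereas $g^*=\varepsilon^2$.

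**Example 2** Consider the graph $1\to2\to3$ with unit costs. Let $X_1$ and $X_3$ be fair signs and $X_2$ uniform on $(0,1)$, all independent, and let $Y=X_1X_3$. Then $\sigma_1=\sigma_2=0$ and $\sigma_3=1$, so $g^*=1$. Replacing ancestors by parents in (2) would give $0$. By Theorem 2, no locally unbiased procedure comes near that value.

If $X_2$ is instead constant, then $g^*$ is still $1$. However, the product of the sample means of $n$ copies of $X_1$ and $n$ copies of $X_3$ is now locally unbiased, with cost $2n$ and variance $n^{-2}$. Theorem 2 therefore fails if both (R1) and (R2) are dropped.

## 4 POINT AND INTERVAL ESTIMATION WITHOUT PRIOR KNOWLEDGE

A good scheme depends on the unknown model, but it can be found with a vanishing fraction of the budget. Enumerate $\mathscr S$ as $S_1,S_2,\dots$. Let $L_j\ge j$ bound both $\sum_v\sup|f_v|$ for $S_j$ and the number of runs in a batch of $S_j$ when every $K_v$ takes its largest value. For an integer budget $c$, put $\lambda=\max(\log c,L_1,3)$ and call $j$ a *candidate* if $L_j\le\lambda$.

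1. For each candidate $j$, run $\lceil\sqrt c\,\rceil$ pilot batches. Record their average cost $\hat t_j$ and the empirical variance $\hat\nu_j$ of their outputs.
2. Let $J$ be the first candidate minimizing $\hat t_j\hat\nu_j$, and let $\hat g(c)$ be the minimum.
3. Let $n$ be $\lfloor(1-2/\lambda)c/\hat t_J\rfloor$, truncated to the interval $[\lceil c/\lambda^2\rceil,\lceil c\lambda\rceil]$, with $c/0=\infty$. Return the average $U(c)$ of $n$ fresh batches of $S_J$.

**Theorem 3** *Suppose that (1) holds and that $E\big[|Y|^{2p}+\sum_vT_v^p\big]<\infty$ for some $p>1$, which need not be known. Then $U(c)$ is unbiased. As $c\to\infty$ through the integers, $U(c)\to\theta$ almost surely, $c\,\mathrm{Var}[U(c)]\to g^*$, $\hat g(c)\to g^*$ in probability, and*

$$c^{1/2}[U(c)-\theta]\Rightarrow\sqrt{g^*}\,N(0,1).$$

*The total cost $T$, including the pilot, satisfies $\Pr(T>c)\to0$, and $E[T]\le c$ for all large $c$.*

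The proof is in Appendix C. If $g^*>0$ and $z_\delta$ is the $(1-\delta/2)$-quantile of $N(0,1)$, then $U(c)\pm z_\delta(\hat g(c)/c)^{1/2}$ is an asymptotic $100(1-\delta)\%$ confidence interval. Aborting the procedure when the budget runs out changes it with vanishing probability. The CLT and the interval are therefore also valid under a hard budget.

## 5 CONCLUSION

Formula (2) gives the best cost–variance product of crossed caching on any acyclic network. Under (R1) or (R2), it is also optimal among all procedures in the two senses of Theorem 2. In particular, a deterministic component contributes no term to (2), however slow it is.

The results have three limits. First, we do not charge for evaluating the functions $f_v$, which suits models that are much slower than the processing of their outputs. Second, Theorem 3 gives no rate of convergence to $g^*$. In practice one would fit the $f_v$ by regression on pilot data, and Lemma 1 below bounds the effect of the fitting error. Third, Theorem 2(ii) does not exclude a biased procedure that beats $g^*$ pointwise. We have not determined whether it remains true with total-variation balls as the neighborhoods.

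## A PROOF OF THEOREM 1

Set $D_v=E[Y\mid X_1,\dots,X_v]-E[Y\mid X_1,\dots,X_{v-1}]$, regarded as a function of $(A_v,B_v,X_v)$. Then $Y-\theta=\sum_vD_v$ and $\sum_vE[D_v^2]=\mathrm{Var}[Y]$.

Because $B_v$ and $X_v$ are independent given $A_v$, we have $E[D_v\mid A_v,X_v]=\varphi_v$ and $E[\varphi_v\mid A_v,B_v]=0$. The remainder $\rho_v=D_v-\varphi_v$ therefore satisfies

$$E[\rho_v\mid A_v,X_v]=E[\rho_v\mid A_v,B_v]=0,\qquad E[\sigma_v^2]+E[\rho_v^2]=E[D_v^2].\tag{3}$$

**Lemma 1** *If (1) holds, then every scheme satisfies*

$$\sqrt{\mathrm{Var}[Z]}\le\bigg(\sum_vE\Big[\frac{\sigma_v^2+\rho_v^2/\ell}{K_v}\Big]\bigg)^{1/2}+2\sum_v\|f_v-D_v\|_2,$$

$$E[T]\le(1+d\ell)C+\sum_vE[K_v\kappa_v].$$

*Proof.* Let $W_v^\circ$ be $W_v$ with $D_v$ in place of $f_v$, so that

$$W_v^\circ=\frac1K\sum_j\varphi_v(A,X^j)+\frac1{\ell K}\sum_{i,j}\rho_v(A,B^i,X^j).$$

Given $A$, all these summands are centered and pairwise uncorrelated. Indeed, in a product of two distinct summands, some $B^i$ or $X^j$ occurs in only one factor. Integrating it out gives zero, by (3) or by $E[\varphi_v\mid A_v]=0$. Thus the $W_v^\circ$ are independent and centered, with variances $E[(\sigma_v^2+\rho_v^2/\ell)/K_v]$.

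Jensen's inequality, applied given $A$, yields $\|W_v-W_v^\circ\|_2\le\|f_v-D_v\|_2$. Also $W_0-\theta=\sum_v(D_v-f_v)$. The triangle inequality gives the first bound.

The plain replication has mean cost $C$. Experiment $v$ has mean cost at most $\ell C+E[K_v\kappa_v]$. This gives the second bound. □

*Proof of Theorem 1.* For each $v$, fix a countable algebra generating the $\sigma$-field of $\mathsf E_v$. Let $\mathscr S$ consist of the schemes in which all $K_v$ and $f_v$ are rational-valued simple functions over the corresponding product algebras. This family is countable.

Fix an integer $m\ge1$. Let $\pi_v$ be $\sigma_v/\sqrt{\kappa_v}$ truncated to $[1/m,m]$, with $\pi_v=m$ when $\kappa_v=0$. In all cases,

$$\pi_v\kappa_v\le\sigma_v\sqrt{\kappa_v}+\kappa_v/m,\qquad\sigma_v^2/\pi_v\le\sigma_v\sqrt{\kappa_v}+\sigma_v^2/m .$$

Take $\ell=m^2$ and $K_v^\circ=\lceil m^3\pi_v\rceil\in[m^2,m^4]$. Using (3), we obtain

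$$\sum_vE\Big[\frac{\sigma_v^2+\rho_v^2/\ell}{K_v^\circ}\Big]\le m^{-3}\Big(\beta+\frac{\mathrm{Var}[Y]}m\Big),$$

$$(1+d\ell)C+\sum_vE[K_v^\circ\kappa_v]\le m^3\Big(\beta+\frac{(d+3)C}m\Big).$$

With $m$ fixed, choose schemes in $\mathscr S$ for which $f_v\to D_v$ in $L^2$ and $K_v\to K_v^\circ$ in probability, with $m^2\le K_v\le m^4$. Lemma 1 and dominated convergence give

$$\inf_{S\in\mathscr S}w(S)\le\Big(\beta+\frac{\mathrm{Var}[Y]}m\Big)\Big(\beta+\frac{(d+3)C}m\Big).$$

Letting $m\to\infty$ shows that

$$\inf_{S\in\mathscr S}w(S)\le g^* .\tag{4}$$

For the reverse inequality, append to every output an independent uniform label that the kernels and $y$ ignore. The labeled model satisfies (R1) and has the same $g^*$. A batch of any scheme $S$, ignoring the labels, is locally unbiased for it. Theorem 2(i), whose proof does not use the present theorem, gives $w(S)\ge g^*$.

Finally, batches are i.i.d., with $\mathrm{Var}[Z]<\infty$ and $0<E[T]<\infty$. The number completed within budget $c$ is almost surely asymptotic to $c/E[T]$. The two limit statements follow from the ordinary strong law and Anscombe's random-index CLT; see Glynn and Whitt (1992). □

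## B PROOF OF THEOREM 2

We first bound the information that a procedure can buy. We then construct a model close to $P$ for which this bound is nearly $g^*$.

Let $Q$ be a model with $E_Q|Y|<\infty$. Call bounded measurable functions $s_v(z,x)$ *admissible* for $Q$ if, for all $v$ and $z$,

$$\int s_v\,dQ_v(\cdot\mid z)=0,\qquad\int s_v^2\,dQ_v(\cdot\mid z)\le\int\tau\,dQ_v(\cdot\mid z).$$

Their *slope* is $\gamma=\sum_vE_Q[Y\,s_v(X_{\mathrm{pa}(v)},X_v)]$. Let $b>0$ bound all $|s_v|$. For $|t|\le1/(2b)$, let $Q^t$ be the model whose kernels have densities $1+ts_v$ with respect to those of $Q$.

**Lemma 2** *Let $(s_v)$ be admissible for $Q$, with slope $\gamma$.*

*(a) If a procedure is unbiased under $Q^t$ for all small $|t|$ and has finite variance and mean cost under $Q$, then $E_Q[T]\,\mathrm{Var}_Q[U]\ge\gamma^2$.*

*(b) If $\mathcal N$ contains $Q^t$ for all small $|t|$, then $\liminf_{c\to\infty}c\,e(\mathcal N,c)\ge\gamma^2$.*

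*Proof.* Let $\xi_i$ be the value of $s_v(z,x)$ at the $i$th run of a procedure. The likelihood ratio of its history under $Q^t$ relative to $Q$ is $\prod_i(1+t\xi_i)$. Hence $E_{Q^t}[H]$ is a polynomial in $t$ for every $Q$-integrable output $H$, with derivative $E_Q[H\sum_i\xi_i]$ at zero. In particular, $\theta_t=\theta(Q^t)$ satisfies $\theta_0'=\gamma$.

The score is $\sum_i\xi_i/(1+t\xi_i)$, and its terms are martingale differences under $Q^t$. A run of $M_v$ on input $z$ contributes the conditional variance

$$\int\frac{s_v^2}{1+ts_v}\,dQ_v(\cdot\mid z)\le\frac{\int\tau\,dQ_v(\cdot\mid z)}{1-b|t|}\le\frac{\int\tau\,dQ_v^t(\cdot\mid z)}{(1-b|t|)^2}.$$

The Fisher information thus satisfies $\mathcal I(t)\le(1-b|t|)^{-2}E_{Q^t}[T]$. In case (a), we have $\gamma=\mathrm{Cov}_Q[U,\sum_i\xi_i]$, and the Cauchy–Schwarz inequality finishes the proof.

For (b), take a small $t_0>0$ and a smooth probability density $\omega$ on $[-t_0,t_0]$ that vanishes at the endpoints and has $\mathcal I_\omega=\int(\omega')^2/\omega<\infty$. The likelihood ratio is a polynomial bounded above and away from zero, so the van Trees inequality (Gill and Levit 1995) applies. For any procedure meeting the budget on $\mathcal N$, it gives

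$$\int E_{Q^t}[(U-\theta_t)^2]\,\omega(t)\,dt\ge\frac{\big(\int\theta_t'\,\omega(t)\,dt\big)^2}{\int\mathcal I(t)\,\omega(t)\,dt+\mathcal I_\omega}\ge\frac{\big(\int\theta_t'\,\omega(t)\,dt\big)^2}{(1-bt_0)^{-2}c+\mathcal I_\omega}.$$

Multiply by $c$, let $c\to\infty$, and then let $t_0\to0$. □

**Lemma 3** *Under the hypotheses of Theorem 2, let $\mathcal N$ be a neighborhood of $P$ and let $\varepsilon>0$. There is a model $Q\in\mathcal N$ whose kernels have uniformly bounded densities with respect to those of $P$, and which has an admissible family with slope greater than $\beta-\varepsilon$.*

*Proof.* **Step 1: scores that depend on ancestors.** For each $u$, let $q_u$ be a measurable map from $\mathsf E_u$ to a finite set. Call $R_v=(q_u(X_u):u\in\mathrm{an}(v))$ the *record* of $v$, and let $\mathcal R_v$ be the finite product set in which it lies. Functions that are constant on the cells of a finite product partition are dense in $L^2$. We can therefore choose the $q_u$, and finitely-valued measurable functions $\psi_v$ on $\mathcal R_v\times\mathsf E_v$, so that every $\psi_v(R_v,X_v)$ is as close to $\varphi_v$ in $L^2$ as we wish.

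Let $a>0$. For a law $\mu$ of $(x,\tau)$, write $\mu[\cdot]$ for the mean and $\mathrm{sd}_\mu$ for the standard deviation, and define

$$\Psi_v(\mu,r,x)=\frac{\psi_v(r,x)-\mu[\psi_v(r,\cdot)]}{\mathrm{sd}_\mu\,\psi_v(r,\cdot)+1/a}\,\sqrt{\mu[\min(\tau,a)]}.$$

This function is bounded uniformly in $(\mu,r,x)$. Under $\mu$ it has mean zero and second moment at most $\mu[\tau]$. It depends continuously, uniformly in $(r,x)$, on the $\mu$-means of finitely many bounded functions.

Put $S_v=\Psi_v(P_v(\cdot\mid X_{\mathrm{pa}(v)}),R_v,X_v)$. This is a function of $(A_v,X_v)$ with conditional mean zero given $A_v$, so $E[YS_v]=E[\varphi_vS_v]$. As $\psi_v(R_v,X_v)\to\varphi_v$ in $L^2$, its conditional covariance with $\varphi_v$ given $A_v$ tends to $\sigma_v^2$ in $L^1$. Its conditional standard deviation tends to $\sigma_v$ in $L^2$. Consequently,

$$E[YS_v]\to E\Big[\frac{\sigma_v^2}{\sigma_v+1/a}\sqrt{E[\min(T_v,a)\mid A_v]}\Big].$$

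The limit increases to $E[\sigma_v\sqrt{\kappa_v}]$ as $a\to\infty$. We may thus fix $a$, the $q_u$, and the $\psi_v$ so that

$$\sum_vE_P[YS_v]>\beta-\varepsilon .\tag{5}$$

Under (R2), we can let $\psi_v$ use only the parents' entries of the record. The $S_v$ then define an admissible family for $Q=P$, and the lemma follows. From now on assume (R1).

**Step 2: hiding records in outputs.** Identify each $\mathsf E_v$ with a Borel subset of $[0,1)$. For each relay $v$, color the $2^k$ dyadic intervals of length $2^{-k}$ with elements of $\mathcal R_v$. All colors are independent and uniform. Let $\chi_v(x)$ be the color at $x$, and let $E_\chi$ denote the average over colorings.

For an input $z$ of any component $v$, define a decoded record $r_v(z)\in\mathcal R_v$ as follows. Its entry for a parent $u$ is $q_u(z_u)$. Every other ancestor of $v$ is an ancestor of some parent $u$, which must be a relay. Fix such a $u$ and read the entry from $\chi_u(z_u)$.

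For a relay $v$, let $Q_v(\cdot\mid z)$ be $P_v(\cdot\mid z)$ conditioned on $\{\chi_v(x)=r_v(z)\}$, provided that this event has probability at least $1/(2|\mathcal R_v|)$. Otherwise say that the encoding *fails* at $z$, and leave the kernel unchanged there. Leave the kernels of all other components unchanged. The densities of $Q$ are at most $2\max_v|\mathcal R_v|$, whatever $k$ and the coloring.

Fix a relay $v$, an input $z$, a color $r$, and a bounded measurable function $h(x,\tau)$. Put $\mu=P_v(\cdot\mid z)$. Over colorings, $|\mathcal R_v|\,\mu[h\,I(\chi_v=r)]$ has mean $\mu[h]$ and variance at most

$$|\mathcal R_v|\,\sup|h|^2\,\max_\Delta\mu(x\in\Delta),$$

where $\Delta$ ranges over the dyadic intervals. By (R1), this bound tends to zero as $k\to\infty$. There are finitely many colors, so for each fixed $z$,

$$|\mathcal R_v|\,\mu\big(\chi_v=r_v(z)\big)\to1\qquad\text{and}\qquad\int h\,dQ_v(\cdot\mid z)\to\mu[h]\tag{6}$$

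in probability. In particular, the probability of failure at $z$ tends to zero.

**Step 3: no fixed experiment detects the encoding.** We claim that, for every procedure with a $P$-integrable output $H$,

$$E_Q[H]\to E_P[H]\quad\text{in probability as }k\to\infty .\tag{7}$$

Write $E_Q[H]=E_P[H\Lambda]$, where $\Lambda$ is the product of the densities of the runs. The number of runs is bounded, so $\Lambda$ is bounded uniformly in $k$ and the coloring.

By (R1), almost every history under $P$ has the following property. Each output of a relay $v$ differs from all earlier outputs of $v$ and from the $v$-coordinates of all earlier inputs. Fix such a history, and let $(v_i,z_i,x_i)$ list its relay runs in order. By (6), the difference between $\Lambda$ and

$$\Lambda^\circ=\prod_i|\mathcal R_{v_i}|\,I\big(\chi_{v_i}(x_i)=r_{v_i}(z_i)\big)$$

tends to zero in probability.

For large $k$, distinct points of each $\mathsf E_v$ in the history lie in distinct intervals. The color $\chi_{v_i}(x_i)$ is then independent of $r_{v_i}(z_i)$ and the earlier factors jointly. Averaging over these colors in reverse order gives $E_\chi[\Lambda^\circ]=1$. Hence $E_\chi[\Lambda]\to1$, and dominated convergence yields $E_\chi E_Q[H]\to E_P[H]$.

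Now apply this conclusion to the procedure that performs the original one twice, independently, and multiplies the outputs. We get $E_\chi[(E_Q[H])^2]\to(E_P[H])^2$, which proves (7).

**Step 4: the slope.** The functions $s_v(z,x)=\Psi_v(Q_v(\cdot\mid z),r_v(z),x)$ are admissible for $Q$. In a plain replication, let $F$ be the event that the encoding fails at some relay. Outside $F$, induction on $v$ shows that $Q$-almost surely $r_v(X_{\mathrm{pa}(v)})=R_v$ for every $v$, and $\chi_v(X_v)=R_v$ for every relay.

The densities and scores are uniformly bounded. Hence $|E_Q[Ys_v]-E_Q[YS_v]|$ is at most a constant times

$$E_P\Big[|Y|\Big(I(F)+\sup_{r,x}\big|\Psi_v(Q_v(\cdot\mid X_{\mathrm{pa}(v)}),r,x)-\Psi_v(P_v(\cdot\mid X_{\mathrm{pa}(v)}),r,x)\big|\Big)\Big].$$

By (6) and dominated convergence, the average of this quantity over colorings tends to zero. By (7), $E_Q[YS_v]\to E_P[YS_v]$ in probability. In view of (5), the slope exceeds $\beta-\varepsilon$ with probability tending to one. By (7) again, $Q\in\mathcal N$ with probability tending to one. For large $k$, some coloring has both properties. □

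*Proof of Theorem 2.* (i) Let $Q$ have uniformly bounded densities with respect to $P$. Under the kernels $(1-t)P_v+tQ_v$, the bias of $U$ is a polynomial in $t\in[0,1]$. It vanishes for small $t$, and hence at $t=1$. Thus $U$ is unbiased under every such $Q$.

Take the neighborhood defined by the statistics $U$, $U^2$, and $T$, with tolerance $\delta$. Lemmas 3 and 2(a) provide a model $Q$ in this neighborhood with

$$E_Q[T]\,\mathrm{Var}_Q[U]\ge\max(\beta-\varepsilon,0)^2 .$$

Let $\delta$ and $\varepsilon$ tend to zero.

(ii) Given $\mathcal N$, take $Q$ and its admissible family from Lemma 3. The means that define $\mathcal N$ are continuous along $Q^t$, so $Q^t\in\mathcal N$ for small $|t|$. Lemma 2(b), with $\varepsilon\to0$, gives $\liminf_c c\,e(\mathcal N,c)\ge g^*$.

Conversely, by (4) there is a scheme with $w(S)<g^*+\varepsilon$. Let $\mathcal N$ be defined by its batch statistics $Z$, $Z^2$, and $T$, with tolerance $\delta$. The average of $\lfloor c/(E_P[T]+\delta)\rfloor$ batches is unbiased and meets the budget throughout $\mathcal N$. For small $\delta$, it shows that $\limsup_c c\,e(\mathcal N,c)\le g^*+2\varepsilon$. □

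## C PROOF OF THEOREM 3

We may assume that $p\le2$. Implied constants may depend on $P$ and $p$, but not on $c$ or the candidate. Let $t_j$ and $\nu_j$ be the mean cost and the variance of a batch of $S_j$.

In such a batch, $|Z|\le|Y|+2L_j$. Its cost is at most a sum of $L_j$ variables, each distributed as some $T_v$. Hence every candidate satisfies

$$t_j\ge C,\qquad\|T\|_p=O(\lambda),\qquad\|Z\|_{2p}=O(\lambda).$$

We use the inequality of von Bahr and Esseen (1965): for centered i.i.d. variables $\xi_i$ and $1\le p\le2$,

$$E\Big|\sum_{i=1}^n\xi_i\Big|^p\le2n\,E|\xi_1|^p .\tag{8}$$

Let $G$ be the event that, for every candidate, the pilot averages of $T$, $Z$, and $Z^2$ are within $\lambda^{-5}$ of their means. There are at most $\lambda$ candidates. By (8) and Markov's inequality,

$$\Pr(G^c)=O\big(\lambda^{7p+1}c^{(1-p)/2}\big),$$

which tends to zero faster than any power of $1/\lambda$.

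On $G$, we have $|\hat t_j\hat\nu_j-w(S_j)|=O(\lambda^{-3})$ for every candidate. Each fixed $j$ is eventually a candidate, and for large $c$ the truncation of $n$ is inactive on $G$. Theorem 1 therefore implies that, uniformly on $G$,

$$w(S_J)\to g^*,\qquad\hat g(c)\to g^*,\qquad nt_J=c\big(1-2/\lambda+O(\lambda^{-5})\big).\tag{9}$$

This proves the consistency of $\hat g(c)$.

Given the pilot, $U(c)$ has mean $\theta$ and variance $\nu_J/n$. By (9), $c\nu_J/n\to g^*$ uniformly on $G$. Off $G$, the bound $n\ge c/\lambda^2$ gives $c\nu_J/n=O(\lambda^4)$. Thus $U(c)$ is unbiased and $c\,\mathrm{Var}[U(c)]\to g^*$.

If $g^*=0$, this also proves the CLT. Otherwise, given the pilot, $c^{1/2}[U(c)-\theta]$ is a sum of $n$ centered i.i.d. terms. Their absolute moments of order $2p$ sum to

$$O\big(c^pn^{1-2p}\lambda^{2p}\big)=O\big(\lambda^{6p}c^{1-p}\big)\to0 .$$

Lyapunov's theorem applies uniformly over pilots in $G$, and the CLT follows.

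The Marcinkiewicz–Zygmund inequality and the bound $n\ge c/\lambda^2$ give $E|U(c)-\theta|^{2p}=O(\lambda^{4p}c^{-p})$. This is summable over integers $c$. By the Borel–Cantelli lemma, $U(c)\to\theta$ almost surely, however the runs for different budgets are coupled.

It remains to bound the cost. The pilot has mean cost $O(\lambda^2\sqrt c)$. Since $nt_J=O(c\lambda^2)$ always, (9) gives

$$E[T]\le c\big(1-2/\lambda+O(\lambda^{-5})\big)+O(\lambda^2\sqrt c)+O(c\lambda^2)\Pr(G^c)\le c$$

for large $c$. By Markov's inequality, the pilot cost exceeds $c/(2\lambda)$ with vanishing probability. By (8), the cost of the fresh batches exceeds $nt_J+c/\lambda$ with probability $O(\lambda^{2p+1}c^{1-p})$. On $G$ and outside these two events, (9) gives $T\le c$ for large $c$. □

## REFERENCES

Armstrong, T. B. 2022. "Asymptotic Efficiency Bounds for a Class of Experimental Designs". arXiv:2205.02726.

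Chae, W., E. Nwankwo, H. Qin, and A. Zhou. 2026. "Optimal Expert Annotation for Evaluating Sequential Decision Policies from Text Records". arXiv:2609.26707.

Giles, M. B. 2008. "Multilevel Monte Carlo Path Simulation". *Oper. Res.* 56 (3): 607–617.

Gill, R. D., and B. Y. Levit. 1995. "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound". *Bernoulli* 1: 59–79.

Glynn, P. W., and W. Whitt. 1992. "The Asymptotic Efficiency of Simulation Estimators". *Oper. Res.* 40 (3): 505–520.

Guo, F. R., E. Perković, and A. Rotnitzky. 2022. "Variable Elimination, Graph Reduction and Efficient g-Formula". arXiv:2202.11994.

Haas, P. J. 2014. "Improving the Efficiency of Stochastic Composite Simulation Models via Result Caching". In *Proceedings of the 2014 Winter Simulation Conference*.

Hammersley, J. M., and D. C. Handscomb. 1964. *Monte Carlo Methods*. Chapman and Hall.

Henderson, S. G., and P. W. Glynn. 2002. "Approximating Martingales for Variance Reduction in Markov Process Simulation". *Math. Oper. Res.* 27 (2): 253–271.

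Hoeffding, W. 1948. "A Class of Statistics with Asymptotically Normal Distribution". *Ann. Math. Statist.* 19 (3): 293–325.

Kuntz, J., F. R. Crucinio, and A. M. Johansen. 2022. "Product-Form Estimators: Exploiting Independence to Scale Up Monte Carlo". *Statist. Comput.* 32. arXiv:2102.11575.

Neyman, J. 1934. "On the Two Different Aspects of the Representative Method". *J. Roy. Statist. Soc.* 97 (4): 558–625.

Rath, A., P. Grittmann, S. Herholz, P. Weier, and P. Slusallek. 2022. "EARS: Efficiency-Aware Russian Roulette and Splitting". *ACM Trans. Graph.* 41 (4).

Ritov, Y., and P. J. Bickel. 1990. "Achieving Information Bounds in Non and Semiparametric Models". *Ann. Statist.* 18 (2): 925–938.

Robins, J. M., and Y. Ritov. 1997. "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models". *Statist. Med.* 16: 285–319.

von Bahr, B., and C.-G. Esseen. 1965. "Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$". *Ann. Math. Statist.* 36 (1): 299–303.

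Webber, R. J., D. Aristoff, and G. Simpson. 2020. "A Splitting Method to Reduce MCMC Variance". arXiv:2011.13899.
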